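# Linkage-Based Clustering Without Outer Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Ackerman, Ben-David and Loker characterized linkage-based clustering by four properties: being hierarchical, locality, outer consistency and extended richness. They assume that the linkage function has countable range and no ties, which excludes arbitrary real distances.

We give a characterization for real distances from weaker properties. Up to a null set of inputs, a measurable clustering function is linkage-based if and only if it is hierarchical, is local, and separates groups that are sufficiently far apart. Outer consistency serves only to make the linkage function monotone. The linkage function takes values in the lexicographically ordered plane, and we determine exactly when one real coordinate suffices.

Neither the null set nor the second coordinate can be removed, even under the four original properties. In particular, the original characterization fails as an exact statement, already on five points. We recover its exact conclusion on all inputs where the output is stable under small perturbations.

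## 1 Introduction

A user who must pick a clustering algorithm can reason more easily about its behavior than about its implementation. A characterization of a family of algorithms tells the user which behavioral requirements commit them to that family. The weaker the requirements, the more the characterization says.

For the linkage-based family, the basic result is Theorem 13 of Ackerman, Ben-David and Loker [1]. It states that a clustering function is linkage-based exactly when it is hierarchical, local, outer consistent and extended rich. We improve it in three ways.

- **Weaker properties.** We replace outer consistency and extended richness by *separation*, which is strictly weaker than their conjunction. We also drop scale invariance.
- **Real distances.** We drop the countability assumption and construct the linkage function explicitly from the outputs of the algorithm. For scale invariant algorithms, its leading coordinate is homogeneous and extends the input distance.
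- **Overlapping pairs.** An algorithm often chooses between merging $B$ with $A$ and merging $B$ with $C$. The argument in [1] does not cover these choices, and they yield a counterexample to the statement given there. We show that one further real coordinate accounts for them on almost every input.

We assume Borel measurability, which [1] does not, and our main theorem allows a null set of exceptional inputs. The Appendix shows that exceptions are unavoidable. Section 7 characterizes real-valued linkage and gives an exact result for stable inputs.

## 2 Previous Work

Kleinberg [6] proved that scale invariance, richness and consistency are incompatible. Bosagh Zadeh and Ben-David [3] and Carlsson and Mémoli [4] characterized single linkage. Kuroda et al. [7] recently showed that uncountably many methods satisfy hierarchical versions of Kleinberg's axioms.

The closest results are [1] and its counterpart for functions that output dendrograms, due to Ackerman and Ben-David [2]. Both assume outer consistency. We work in the framework of [1], and our counterexamples concern that framework. From [1] we take the four properties and the idea of ordering pairs of clusters by placing them far apart and observing which merges first. Section 6.2 adapts its proof of the easy direction.

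Three tools come from utility theory. Neuefeind [8] scores an alternative by the measure of the set of alternatives below it. Debreu [5] observed that lexicographic orders need not have real representations. Richter [9] rationalizes choices by extending an acyclic revealed preference. Lemma 11 below is a pointwise variant of the fact that tournament kernels without directed triangles are transitive; see Thörnblad [11].

## 3 Preliminaries and Notation

A *data set* $(X,d)$ is a finite nonempty set with a positive distance for each unordered pair of distinct points. As in [1], the triangle inequality is not required. **The distances in a data set are required to be pairwise distinct.** Some restriction on ties is necessary (Proposition 21). Subsets carry the induced distances, and we often omit $d$.

The data sets on $X$ form an open subset of full Lebesgue measure in $(0,\infty)^{\binom X2}$. *Almost every* (a.e.) input means Lebesgue almost every $d$, for each $X$.

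**Definition 1 (Clustering function).** A clustering function $F$ assigns to each data set $(X,d)$ and each $1\le k\le |X|$ a partition $F(X,d,k)$ of $X$ into $k$ nonempty clusters. It commutes with isometries and is Borel measurable in $d$. It is *scale invariant* if $F(X,cd,k)=F(X,d,k)$ for all $c>0$. Two clustering functions are *equivalent* if they agree on a.e. input.

Data sets are *compatible* if no distance value occurs in two of them. A *placement* of compatible data sets is a choice of distances between disjoint copies of them that makes their union a data set. It is *$M$-remote* if all the chosen distances exceed $M$. We write $\mathrm{SL}(A,B)$ and $\mathrm{CL}(A,B)$ for the smallest and largest distances between $A$ and $B$.

## 4 Defining Linkage-Based Clustering

We order $\mathbb R^2$ lexicographically, so the second coordinate matters only when the first is tied.

**Definition 2 (Linkage function).** A linkage function assigns a value $\ell(A,B,d)=(\ell_1,\ell_2)\in\mathbb R^2$ to each data set partitioned into two nonempty parts $A,B$. It is Borel, symmetric in $A$ and $B$, and invariant under isometries. It is also *divergent*: for all compatible $A,B$ and every $r$, there is an $M$ such that $\ell_1>r$ in every $M$-remote placement of $A,B$.

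We call $\ell$ *monotone* if raising distances between $A$ and $B$ never lowers it. We call it *scalar* if $\ell_2\equiv0$, and then regard it as real-valued.

For monotone scalar functions, divergence is condition 3 of [1, Definition 3], up to an increasing change of scale.

**Definition 3 (Linkage-based function).** We say that $\ell$ *governs* $F$ on $(X,d)$ if, for each $k<|X|$, a unique pair of clusters of $F(X,d,k+1)$ minimizes $\ell$, and merging this pair gives $F(X,d,k)$. We call $F$ *a.e. linkage-based* if some linkage function governs it on a.e. input.

## 5 Properties of Clustering Functions

### 5.1 Hierarchical clustering

**Definition 4.** $F$ is *hierarchical* if $F(X,k+1)$ refines $F(X,k)$ for all $X$ and all $k<|X|$.

The sequence $F(X,|X|),\dots,F(X,1)$ is then the *run* on $X$, and its terms are *stages*. Consecutive stages differ by one merge.

### 5.2 Locality

**Definition 5.** $F$ is *local* if $F(\bigcup Q,|Q|)=Q$ for every nonempty $Q\subseteq F(X,k)$.

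**Lemma 6.** *Let $F$ be hierarchical and local, and let $Y$ be a union of clusters of a stage $P$ of $X$. The merges made inside $Y$ on the way to $P$ form, in order, an initial part of the run on $Y$.*

**Proof:** The set $Y$ is a union of clusters at every stage up to $P$. Apply locality to each of these stages. ∎

Call disjoint sets $A,B$ *split* if $F(A\cup B,2)=\{A,B\}$. By locality, any two clusters of a stage are split. In the run on the union of a split pair, only the last merge joins points of $A$ to points of $B$.

### 5.3 Consistency

**Definition 7.** $F$ is *outer consistent* if $F(X,d',k)=F(X,d,k)$ whenever the data set $(X,d')$ is obtained by raising distances between different clusters of $F(X,d,k)$.

### 5.4 Richness

**Definition 8.** $F$ is *extended rich* if all compatible $X_1,\dots,X_n$ have a placement in which $F(\bigcup X_i,n)=\{X_1,\dots,X_n\}$. It is *separating* if, for all compatible $X_1,\dots,X_n$, there is an $M$ such that this holds in every $M$-remote placement.

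Separation implies extended richness. Extended richness and outer consistency together imply separation: take $M$ to be the largest distance in the placement supplied by extended richness. Separation does not imply outer consistency, even for hierarchical local functions and up to equivalence (Proposition 24).

## 6 Main result

**Theorem 9.** *Let $F$ be a clustering function.*

1. *$F$ is a.e. linkage-based if and only if it is equivalent to a hierarchical, local, separating function.*
2. *$F$ is a.e. linkage-based with a monotone linkage function if and only if it is equivalent to a hierarchical, local, outer consistent, extended rich function.*

Each direction has its own subsection.

### 6.1 The properties yield a linkage function

We prove a more precise statement.

**Lemma 10.** *Let $F$ be hierarchical, local and separating. There is a linkage function $\ell$ with the following properties.*

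1. *On every input, each merge of $F$ minimizes $\ell_1$.*
2. *On a.e. input, $\ell$ governs $F$.*
3. *If $F$ is outer consistent, then $\ell$ is monotone.*
4. *If $F$ is scale invariant, then $\ell_1(\{x\},\{y\},d)=d(x,y)$, and multiplying $d$ by $c>0$ multiplies $\ell_1$ by $c$ and leaves $\ell_2$ unchanged.*

Fix such an $F$. The first coordinate will compare a pair of clusters with a random data set placed far away. The second will compare it with a random competitor for one of its two clusters. Both constructions use the next lemma.

**Lemma 11.** *Let $(\Omega,\mu)$ be a probability space with a measurable symmetric relation of compatibility, such that each element is compatible with a.e. element. Let $\to$ be a measurable relation, holding only between compatible elements, such that*

- *(i) $p\to q$ or $q\to p$ whenever $p,q$ are compatible;*
- *(ii) there is no cycle $p\to q\to r\to p$.*

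*Put $D(p)=\{w:w\to p\}$, and define the score $s(p)=\mu(D(p))$. Then, for all $p$ and $q$:*

- *(a) the set of $w$ with both $w\to p$ and $p\to w$ is null;*
- *(b) one of $D(p)\setminus D(q)$ and $D(q)\setminus D(p)$ is null;*
- *(c) every level set of $s$ is null;*
- *(d) if $s(q)<s(p)$, the set of $w$ with $p\not\to w$ and $w\not\to q$ has positive measure.*

**Proof:** From any two sets of positive measure we can choose compatible representatives.

(a) Otherwise the set contains compatible $w,w'$, say with $w\to w'$. Then $p\to w\to w'\to p$.

(b) Otherwise choose compatible $w\in D(p)\setminus D(q)$ and $w'\in D(q)\setminus D(p)$, both compatible with $p$ and $q$. By (i), $w\to p\to w'$ and $w'\to q\to w$. Either orientation between $w$ and $w'$ violates (ii).

(c) Suppose a level set $S$ has positive measure. By (b), the sets $D(p)$ for $p\in S$ all equal one set $D$ up to null sets. If $S\cap D$ has positive measure, Fubini's theorem shows that a.e. pair from it is related in both directions, contrary to (a). Otherwise $S\setminus D$ has positive measure, and a.e. pair from it is related in neither direction, contrary to (i).

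(d) Remove the null set in (a) from $D(p)\setminus D(q)$. ∎

The relations and scores below are defined from $F$ by countable quantifiers and by measures of sections of Borel sets. They are therefore Borel, jointly in all the distances involved. They are also invariant under isometries.

#### The first coordinate

Let $\Omega$ consist of the data sets on $\{1,\dots,n\}$ for all $n\ge2$. Fix a probability measure $\mu$ on $\Omega$ with the same null sets as Lebesgue measure.

In a placement of compatible $Y,Z\in\Omega$, say that $Y$ *wins* if $Y\in F(Y\cup Z,3)$. In every sufficiently remote placement, $Y$ and $Z$ are split. Exactly one then wins, namely the one formed first.

Write $Y\to Z$ if, for every $M$, the $M$-remote placements in which $Y$ wins have positive Lebesgue measure. For compatible $Y,Z$ it follows that

$$Y\not\to Z\quad\Longrightarrow\quad Z\text{ wins in a.e. sufficiently remote placement.}\tag{1}$$

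This gives condition (i) of Lemma 11.

For (ii), suppose $Y_1\to Y_2\to Y_3\to Y_1$. Choose three pairwise placements witnessing these wins. Take each more remote than the separation threshold of the triple and than all distances used so far. Together they form a data set with 3-clustering $\{Y_1,Y_2,Y_3\}$. By Lemma 6, the $Y_i$ formed last loses to both others, a contradiction.

Let $u(Y)$ be the resulting score. It is defined for every data set with at least two points. Let $W_t$ denote two points at distance $t$.

**Lemma 12.**

1. *Let $C,D$ be distinct clusters of a stage $P$ of $X$. Let $Y$ be a nonsingleton cluster of $P$ or of the next stage. Then $u(Y)\le u(C\cup D)$.*
2. *Always $u(Y)<1$. For fixed compatible $A,B$, the value $u(A\cup B)$ tends to $1$ as $\mathrm{SL}(A,B)$ tends to infinity.*
3. *If $F$ is outer consistent and $A,B$ are split, raising distances between them does not lower $u(A\cup B)$.*

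**Proof:** *Part 1.* Put $Z=C\cup D$ and suppose $u(Z)<u(Y)$. By Lemma 11(d), there is a $W$ compatible with $X$ such that $Y\not\to W$ and $W\not\to Z$. By (1) and separation, a.e. sufficiently remote placement of $X$ and $W$ has these properties:

- $W$ is split from each of $X$, $Y$ and $Z$;
- $W$ wins against $Y$;
- $Z$ wins against $W$.

Fix such a placement. By Lemma 6, the run on $X\cup W$ performs the merge that follows $P$ at some stage $P\cup Q$, where $Q$ partitions $W$.

If $|Q|\ge2$, locality makes $\{Y\}\cup Q$ a stage of $Y\cup W$, so $Y$ wins against $W$. If $Q=\{W\}$, locality makes $\{C,D,W\}$ a stage of $Z\cup W$, so $W$ wins against $Z$. Both cases are contradictions.

*Part 2.* Apply separation to $Y$ and two singletons. It gives $W_t\not\to Y$ for all large $t$, so $u(Y)<1$.

Now let $Y_j$ be any sequence of placements of $A,B$ whose smallest cross distances tend to infinity. Almost every $W$ is compatible with all $Y_j$. For such a $W$, separation applied to $A,B,W$ gives $W\to Y_j$ for all large $j$. By dominated convergence, $u(Y_j)$ tends to $1$.

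*Part 3.* Let $Y=A\cup B$, and let $Y'$ be the modified data set. Almost every $W\in D(Y)$ is compatible with $Y'$ and, by Lemma 11(a), satisfies $Y\not\to W$. By (1) and locality, $F(Y\cup W,3)=\{A,B,W\}$ in a.e. sufficiently remote placement. Outer consistency gives the same clustering with $Y'$ in place of $Y$. Hence $W\in D(Y')$. ∎

**Lemma 13.** *There is a nondecreasing function $h$ of $u$, with values in $[0,\infty)$, whose level sets in $\Omega$ are null and for which $h(A\cup B)$ is divergent. If $F$ is scale invariant, we can also arrange that $h(W_t)=t$ and $h(cY)=c\,h(Y)$.*

**Proof:** In general, take $h=u/(1-u)$ and apply Lemmas 11(c) and 12(2).

Suppose $F$ is scale invariant. Then $D(cY)=cD(Y)$. By Lemma 11(b), $u(Y)\le u(Z)$ holds exactly when $D(Y)\setminus D(Z)$ is null. So this comparison is unchanged when both data sets are scaled by $c$.

The function $t\mapsto u(W_t)$ is strictly increasing. Indeed, if $u(W_{ct})\le u(W_t)$ for some $c>1$, then $u(W_{c^nt})\le u(W_t)<1$ for all $n$, contradicting Lemma 12(2). Define

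$$h(Y)=\sup\{t:u(W_t)\le u(Y)\}.$$

This set is nonempty: apply Lemma 12(1) along the chain of clusters from a two-point cluster of $Y$ up to $Y$. It is bounded by Lemma 12(2). Thus $0<h<\infty$, $h(W_t)=t$ and $h(cY)=c\,h(Y)$. Divergence follows from Lemma 12(2). A level set meets each ray from the origin at most once, so it is null. ∎

We call $h(Y)$ the *height* of $Y$. The height of a pair of clusters is the height of their union. Parts 1 and 3 of Lemma 12 hold for $h$. In particular, $F$ always merges a pair of least height.

#### The second coordinate

Pairs that share a cluster can have equal heights on a set of positive measure. We now resolve these ties.

Fix a data set $B$. An *attachment* to $B$ is a data set $A\cup B$ extending $B$, in which $A$ is nonempty and $A,B$ are split. We denote it by $A$. Its *new distances* are those not internal to $B$.

Define a probability measure $\mu_B$ on attachments as follows. Choose $|A|=n$ with probability $2^{-n}$. Draw the new distances independently from the exponential distribution with mean $\operatorname{diam}B$, or mean $1$ if $B$ is a singleton. Then condition on $A,B$ being split, an event of positive probability by separation. On attachments, $\mu_B$ has the same null sets as Lebesgue measure.

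Attachments $A,A'$ are *compatible* if their new distances have no value in common. A *placement* of them chooses the distances between $A$ and $A'$ so as to give a data set $A\cup B\cup A'$, with one copy of $B$. Say that $A$ *wins* if $A\cup B$ is a cluster at some stage of this data set. At most one of the two wins, since clusters of a run are nested or disjoint.

Given attachments $A_1,\dots,A_m$, call a merge *mixed* if the cluster it forms is contained in none of $B,A_1,\dots,A_m$.

**Lemma 14.** *For pairwise compatible attachments $A_1,\dots,A_m$ to $B$, there is an $M$ with the following property. In any data set $B\cup A_1\cup\dots\cup A_m$ extending them, the first mixed merge does one of two things:*

- *it joins all of $B$ to all of some $A_i$, in which case $A_i$ wins against every other $A_j$; or*
- *it joins subsets of some $A_i$ and $A_j$ whose placement is not $M$-remote.*

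**Proof:** Let $r$ be the largest height of a subset of $B\cup A_1$ with at least two points. By divergence, choose $M$ so that $h(S\cup S')>r$ whenever $S\subseteq A_i$ and $S'\subseteq A_j$ are nonempty, $i\ne j$, and the placement of $A_i,A_j$ is $M$-remote.

Just before the first mixed merge there are clusters inside $B$ and inside $A_1$. They form a pair of height at most $r$. So the merge cannot join subsets of two $M$-remote attachments.

Suppose it joins subsets of $B$ and $A_i$. By Lemma 6 it belongs to the run on $B\cup A_i$. These two sets are split, so it joins them in full. Locality then shows that $A_i$ wins against each other $A_j$. ∎

Define $A\to A'$ as before: for every $M$, the $M$-remote placements in which $A$ wins have positive measure. Lemma 14 with $m=2$ shows that exactly one attachment wins each sufficiently remote placement. This gives (1) and condition (i) for attachments.

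A directed triangle could be realized by three remote placements with distinct distances, as before. Lemma 14 with $m=3$ would then give an attachment that wins against both others. So (ii) holds too. Let $s_B(A)$ be the score given by Lemma 11.

**Lemma 15.**

1. *If $F$ merges $A$ and $B$ at a stage containing a third cluster $C$, then $s_B(A)\le s_B(C)$.*
2. *If $F$ is outer consistent, raising distances between $B$ and an attachment $A$ gives an attachment $A'$ with $s_B(A')\ge s_B(A)$.*

**Proof:** *Part 1.* By locality, we may assume the input is $X=A\cup B\cup C$. Suppose $s_B(C)<s_B(A)$. By Lemma 11(d), there is an attachment $W$, whose new distances do not occur in $X$, with $A\not\to W$ and $W\not\to C$.

By (1), we can place $W$ so that $W$ wins against $A$ and $C$ wins against $W$. We can keep all distances distinct and make both placements $M$-remote, where $M$ is given by Lemma 14 for $A,C,W$.

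Consider the first mixed merge on $X\cup W$. If it lies within $X$, then by Lemma 6 it is the first mixed merge on $X$, which joins $A$ and $B$. Then $A$ wins against $W$. Otherwise Lemma 14 shows that it joins $B$ and $W$, so $W$ wins against $C$. Both cases are contradictions.

*Part 2.* Outer consistency keeps the pair split. Almost every $W\in D(A)$ is compatible with $A'$ and wins against $A$ in a.e. sufficiently remote placement. In such a placement, $B\cup W$ is a cluster of some stage. The raised distances all run between different clusters of that stage. So $W$ also wins against $A'$, and $W\in D(A')$. ∎

A pair $\{A,B\}$ now has two scores, $s_B(A)$ and $s_A(B)$. The next lemma shows that at most one is needed. Define the countable set

$$T(B)=\{c:\ \mu_B\{A:h(A\cup B)=c\}>0\}.$$

For singleton $B$ this set is empty, because level sets of $h$ are null.

**Lemma 16.** *Almost every data set $X$ has the following properties.*

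1. *Disjoint subsets with at least two points each have different heights.*
2. *For disjoint nonempty $A,B\subseteq X$, we have $h(A\cup B)\notin T(A)\cap T(B)$.*
3. *Let $A,B,C\subseteq X$ be disjoint, with $A$ and $C$ attachments to $B$. Then $s_B(A)\ne s_B(C)$. If also $h(A\cup B)=h(B\cup C)$, this value lies in $T(B)$.*

**Proof:** There are finitely many choices of subsets, and we apply Fubini's theorem to each.

For part 1, fix the distances in one subset and use that level sets of $h$ are null.

For part 2, note that for each $c$ the set $\{B:c\in T(B)\}$ is null, since otherwise the level set $\{h=c\}$ would have positive measure. Fix the distances in $A$. Since $T(A)$ is countable, a.e. $B$ satisfies $T(A)\cap T(B)=\emptyset$.

For part 3, fix the distances in $A\cup B$. The attachments $C$ with $s_B(C)=s_B(A)$ form a null set by Lemma 11(c). If $h(A\cup B)\notin T(B)$, those with $h(B\cup C)=h(A\cup B)$ form a null set by the definition of $T(B)$. ∎

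**Proof of Lemma 10:** If $A,B$ are not split, put $\ell(A,B)=(0,0)$. Otherwise put $c=h(A\cup B)$ and

$$\ell(A,B)=\Big(c,\ \ \mathbf 1[c\in T(B)]\,s_B(A)+\mathbf 1[c\in T(A)]\,s_A(B)\Big).\tag{2}$$

This function is Borel, symmetric and invariant under isometries. It is divergent by separation and Lemma 13. Part 1 follows from Lemma 12(1), since any two clusters of a stage are split.

For part 2, take an input as in Lemma 16. Suppose $F$ merges $A,B$ and another pair at that stage has the same height. By Lemma 16(1) the pairs share a cluster, so we may write the other as $\{B,C\}$. The common height lies in $T(B)$, and therefore in neither $T(A)$ nor $T(C)$. By Lemmas 15(1) and 16(3),

$$\ell_2(A,B)=s_B(A)<s_B(C)=\ell_2(B,C).$$

So the merged pair is the unique minimizer of $\ell$.

For part 3, note that $(0,0)$ is a lower bound for $\ell$, so only split pairs need checking. Raising cross distances keeps such a pair split and does not lower its height. If the height is unchanged, so are both indicators in (2), and neither score decreases by Lemma 15(2).

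For part 4, use the homogeneous $h$ of Lemma 13. When $|B|\ge2$, scaling carries $\mu_B$ to the measure of the scaled set. It therefore scales $T(B)$ and preserves the scores. For singleton $B$, the corresponding term of (2) vanishes. ∎

### 6.2 Every linkage function yields the properties

Given a linkage function $\ell$, let $L_\ell$ start from singletons and repeatedly merge the pair minimizing $(\ell_1,\ell_2,\mathrm{SL})$ lexicographically. Different pairs at a stage have different values of $\mathrm{SL}$. So $L_\ell$ is a clustering function defined on every data set.

**Lemma 17.** *$L_\ell$ is hierarchical, local and separating. If $\ell$ is monotone, then $L_\ell$ is outer consistent.*

**Proof:** It is hierarchical by construction.

*Locality.* Let $Y$ be a union of clusters of a stage. Each earlier merge lies inside $Y$ or is disjoint from $Y$. A merge inside $Y$ is minimal among the pairs then available in $Y$. By induction, the run on $Y$ makes the same merges in the same order.

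*Separation.* Given $X_1,\dots,X_n$, let $r$ bound $\ell_1$ on all pairs of disjoint subsets of a common $X_i$. In every sufficiently remote placement, $\ell_1>r$ on all pairs of subsets of different $X_i$. So each merge stays inside some $X_i$ until the stage $\{X_1,\dots,X_n\}$ is reached.

*Outer consistency.* Raise distances between the clusters of a stage $P$. At each earlier stage, the chosen pair lies inside a cluster of $P$ and keeps its value. No other pair's value decreases. By induction, the run is unchanged up to $P$. ∎

**Proof of Theorem 9:** If $\ell$ governs $F$ on a.e. input, then $F$ is equivalent to $L_\ell$. Lemma 17 gives both "only if" statements, since separation implies extended richness. Lemma 10 gives both "if" statements, since outer consistency and extended richness together imply separation. ∎

## 7 Restrictions of a Linkage Function and Corresponding Characterizations

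### 7.1 Scalar linkage function

Let $F$ be hierarchical, local and separating. In this subsection take $h=u/(1-u)$, and give singletons height $-1$. By Lemma 11, nonsingletons satisfy $h(Y)<h(Z)$ exactly when $Y\to W\to Z$ for a set of $W$ of positive measure. Comparisons of heights thus depend only on the outputs of $F$, and not on $\mu$.

**Definition 18.** A split pair $A,B$ is *delayed* if $h(A\cup B)>\max\{h(A),h(B)\}$. The function $F$ is *Archimedean* if, on a.e. input, whenever it merges a delayed pair, every other pair at that stage has greater height.

Informally, if remote data sets can finish while a merge is pending, then they can also finish between that merge and any of its rivals.

**Theorem 19.** *A hierarchical, local, separating function $F$ is governed on a.e. input by a scalar linkage function if and only if it is Archimedean. If $F$ is also outer consistent, the scalar function can be chosen monotone.*

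**Proof:** Suppose $F$ is Archimedean, and take $\ell$ from (2). Put $\lambda=\ell_1$ on delayed pairs and $\lambda=\ell_2-3$ on all other pairs. Then $\lambda$ is divergent, and it is nonnegative exactly on delayed pairs.

By Lemma 12(1), a split pair that is not delayed has height $\max\{h(A),h(B)\}$. By the same lemma, this is the least pair height at any stage containing $A$ and $B$.

Consider an input on which $\ell$ governs $F$ and the condition of Definition 18 holds. If the merged pair is delayed, all other pairs have greater height. They are therefore delayed and have greater $\lambda$. If the merged pair is not delayed, it beats the delayed pairs by sign. It has the same height as the remaining pairs, and beats them by $\ell_2$. So $\lambda$ governs $F$.

Suppose $F$ is outer consistent. Pairs that are not split have the least possible value, $-3$. When cross distances rise, a delayed pair stays delayed and its height does not decrease. Any other split pair either becomes delayed, or keeps its height while $\ell_2$ does not decrease. So $\lambda$ is monotone.

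Conversely, suppose a scalar $\lambda$ governs $F$ on a.e. input, but $F$ is not Archimedean. By Lemma 16(1) and locality, there is a set $E$ of positive measure, consisting of data sets $A\cup B\cup C$, on which $F$ merges the delayed pair $A,B$ at the stage $\{A,B,C\}$ and $h(A\cup B)=h(B\cup C)$. Pass to a subset of positive measure on which, for fixed rationals $r$ and $\rho$,

$$h(A),h(B)<r<h(A\cup B),\qquad \lambda(A,B)<\rho<\lambda(B,C).$$

Level sets of $h$ are null. So a set of positive measure of pairs $(A\cup B\cup C,\ A'\cup B'\cup C')\in E^2$ satisfies $h(B\cup C)<h(A'\cup B')$. By Fubini's theorem and separation, some such pair has a placement of $B\cup C$ and $A'\cup B'$ in which these two sets are split and $\lambda$ governs $F$.

By Lemma 12(1), the clusters of a run are formed in nondecreasing order of height. Here

$$h(A'),h(B')<r<h(B\cup C)<h(A'\cup B').$$

So $F$ merges $B,C$ at the stage $\{B,C,A',B'\}$. This contradicts $\lambda(A',B')<\rho<\lambda(B,C)$. ∎

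By Lemma 17, the functions governed a.e. by a scalar linkage function are therefore, up to equivalence, exactly the hierarchical, local, separating, Archimedean ones.

### 7.2 Linkage function with countable range

Call $(X,d)$ *stable* if the run on $X$ is constant in a neighborhood of $d$. For single, average and complete linkage, every input whose run meets no tie is stable. The next theorem has no exceptional null set, so it is informative even for integer distances.

**Theorem 20.** *Let $F$ be hierarchical, local, outer consistent and extended rich. There is a one-to-one map $\lambda$ from isometry types of pairs $\{A,B\}$ to a linearly ordered set such that:*

- *$\lambda$ is monotone;*
- *$\lambda(A,B)$ exceeds any given value of $\lambda$ in all sufficiently remote placements of $A,B$;*
- *$\lambda$ governs $F$ on every stable input.*

*On data sets with algebraic distances, $\lambda$ can be taken to have positive rational values.*

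**Proof:** Take the monotone $\ell$ of Lemma 10. Draw an arrow from type $p$ to type $q$ in each of these cases:

1. on some stable input, $F$ merges a pair of type $p$ while another pair, of type $q$, is available;
2. $q\ne p$ is obtained from $p$ by raising cross distances;
3. $\ell_1(p)<\ell_1(q)$.

Suppose there is a cycle. No arrow lowers $\ell_1$, so the cycle has no arrow of the third kind. Arrows of the second kind raise the sum of the distances, so it has an arrow of the first kind.

Fix data sets witnessing its arrows, and let $v_1<\dots<v_N$ be all the distance values occurring in them. Replace every occurrence of $v_j$ by $v_j+\varepsilon_j$. For small $\varepsilon$, this preserves all equalities and inequalities between distances, and also the runs on the stable witnesses.

Each witness has distinct distances. So for a.e. small $\varepsilon$, the function $\ell$ governs $F$ on all the perturbed witnesses. Around the perturbed cycle, $\ell$ then never decreases and increases at least once, which is impossible.

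The transitive closure of the arrows is thus a strict partial order. Every partial order extends to a linear order [10]. Let $\lambda(p)$ be the position of $p$ in such an extension. The three kinds of arrows give the three required properties. Finally, there are countably many types with algebraic distances, and every countable linear order embeds in the positive rationals. ∎

## 8 Conclusions

Among hierarchical functions that separate distant groups, locality forces linkage-based behavior on almost every input. The other properties determine the form of the linkage function. Outer consistency makes it monotone, scale invariance makes its leading coordinate homogeneous, and the Archimedean property makes it scalar.

Our proofs vary distances independently of one another. They do not address functions defined only on Euclidean data of a fixed dimension.

## 9 Appendix: the characterization is sharp

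We first explain the restriction to distinct distances. A related obstruction for binary hierarchies appears in [7].

**Proposition 21.** *No function defined on all distance functions, including those with repeated values, is outer consistent and sends isomorphic inputs to isomorphic clusterings.*

**Proof:** Take four points at mutual distance $1$, and let $e$ be the two-point cluster of their 3-clustering. By outer consistency, $e$ remains that cluster whenever its length is $1$ and all other distances are at least $1$.

Give the edges of a path on the four points length $1$, and all other pairs length $2$. We can make $e$ either an end edge or the middle edge of the path. The two inputs are isomorphic, but their clusterings are not. ∎

The next example shows that the null set in Theorem 9 cannot be removed, and that [1, Theorem 13] fails on inputs with distinct distances.

**Proposition 22.** *Some scale invariant, hierarchical, local, outer consistent, extended rich function is governed on all inputs by no isometry-invariant function of pairs, with values in any linear order. Two inputs with integer distances and at most five points witness this.*

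**Proof:** Call $|A|+|B|$ the size of a pair, and put $\lambda(A,B)=(|A|+|B|)\,\mathrm{SL}(A,B)$. The minimizers of $\lambda$ at a stage have different sizes, because their values of $\mathrm{SL}$ differ. Let $G$ merge the minimizer of smallest size, with one exception: if minimizers of sizes $2$ and $3$ share a cluster, it merges the one of size $3$.

This choice is unaffected by deleting unchosen pairs or raising their values. So the proof of Lemma 17 applies, and $G$ has all four properties. It is also scale invariant.

Let $B=\{b,b'\}$, with $d(b,b')=1$, $d(x,b)=2$ and $d(x,b')=4$. Extend this data set in two ways, taking unspecified distances to be distinct integers of at least $10$.

- Add $y$ with $d(x,y)=3$. After $B$ forms, the pairs $(B,\{x\})$ and $(\{x\},\{y\})$ tie at $6$. They share a cluster, so $G$ merges the first.
- Add $y,z$ with $d(y,z)=3$. After $B$ forms, the pairs $(B,\{x\})$ and $(\{y\},\{z\})$ tie at $6$. They share no cluster, so $G$ merges the second.

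A governing function would rank $(B,\{x\})$ both strictly below and strictly above two points at distance $3$. ∎

The affected step in [1] is its Lemma 17. That proof applies extended richness to the sets $A_i\cup B_i$ as if they were disjoint, although the pairs being compared may share a cluster.

Allowing arbitrary tie-breaking would invalidate the other direction of that theorem. Break ties in $\lambda$ toward the smallest size when $|X|$ is odd, and toward the largest when $|X|$ is even. Adding a distant sixth point to the second input then violates locality.

The second coordinate cannot be removed either.

**Proposition 23.** *Some scale invariant, hierarchical, local, outer consistent, extended rich function is governed on a.e. input by no scalar linkage function.*

**Proof:** Take $L_\ell$, where

$$\ell(A,B)=\big(\max\{\mathrm{SL}(A,B),\,2\operatorname{diam}A,\,2\operatorname{diam}B\},\ \mathrm{SL}(A,B)\big).$$

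It is scale invariant, and Lemma 17 gives the other properties.

Let $m(Y)$ be the largest value of $\ell_1$ among the merges of the run on $Y$. If $m(W)<m(Y)$, then $W$ wins every placement in which $W,Y$ are split. Indeed, as long as $W$ is unfinished, it offers a merge of value at most $m(W)$.

The function $m$ is positive and homogeneous, so its level sets are null. Hence $u(Y)=\mu\{W:m(W)<m(Y)\}$. Since $m(W_t)=t$, this is a strictly increasing function of $m(Y)$.

Now let $d(b,b')=t\in(1,1.1)$. Let the four distances from $x,y$ to $b,b'$ lie in $(1.2,2)$, and let $d(x,y)>3$. The run forms $B=\{b,b'\}$ and then merges $B$ with $x$ or $y$. We have

$$m(B\cup\{x\})=m(B\cup\{y\})=2t>m(B).$$

So a delayed merge is tied in height on an open set of inputs, and Theorem 19 applies. ∎

The last two examples show that our hypotheses are strictly weaker than those of [1], and that separation cannot be omitted.

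**Proposition 24.** *Some scale invariant, hierarchical, local, separating function is equivalent to no outer consistent function.*

**Proof:** Take $L_\lambda$ for the scalar linkage function $\lambda=2\,\mathrm{CL}-\mathrm{SL}$. Let

$$d(b,b')=1,\quad d(x,b)=2,\quad d(x,b')=5,\quad d(x,y)=7,\quad d(y,b)=20,\quad d(y,b')=21.$$

The 2-clustering is $\{\{b,b'\},\{x,y\}\}$. Adding $2$ to $d(x,b)$ changes it to $\{\{b,b',x\},\{y\}\}$. This violation persists on an open set of inputs, so no change on a null set removes it. ∎

**Proposition 25.** *Some scale invariant, hierarchical, local, outer consistent function is governed on a.e. input by no isometry-invariant function of pairs, with values in any linear order.*

**Proof:** Put $e_1=\{1,2\}$, $e_2=\{4,8\}$, $e_3=\{16,32\}$ and $e_4=\{64,128\}$, with indices modulo $4$.

If some clusters have equal sizes, merge the equal-size pair with least $\mathrm{SL}$. Otherwise identify each cluster with its size, and apply the first rule that fits:

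1. merge $\{1,16\}$ if both sizes are present;
2. merge $\{4,64\}$ if both sizes are present;
3. merge the $e_i$ that is fully present while $e_{i-1}$ is not;
4. merge the two smallest clusters.

If rules 1 and 2 do not apply, at most two of the $e_i$ are fully present, and they are consecutive. So rule 3 is unambiguous. Each choice survives deleting other clusters and raising the cross distances of other pairs. Locality and outer consistency follow as in Lemma 17.

Let $Y_1,\dots,Y_4$ have $3$, $12$, $48$ and $192$ points. By uniqueness of binary expansions, the run on $Y_i$ reaches two clusters $A_i,B_i$ with the sizes in $e_i$. In a sufficiently remote placement of $Y_i$ and $Y_{i+1}$, the run reaches $\{A_i,B_i,A_{i+1},B_{i+1}\}$ and then merges $A_i,B_i$.

Suppose $\lambda$ governed this function on a.e. input. By Fubini's theorem, some choice of $Y_1,\dots,Y_4$ would satisfy $\lambda(A_i,B_i)<\lambda(A_{i+1},B_{i+1})$ for all $i$ modulo $4$. This is impossible. ∎
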